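# Gradient Temporal Difference Learning along Trajectories: Square-Root Acceleration and the Exact Cost of Being Off-Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference (TD) methods converge off-policy, but slowly. Even on-policy, methods that combine one-step TD updates need order $1/(1-\gamma)$ sweeps in the worst case. We show that the order of the transitions within a trajectory permits much faster convergence. We give a gradient method, with cost linear in the number of features, that computes the TD(0) fixed point of any stored set of trajectories with a nonsingular TD matrix. For small relative error $\varepsilon$ it needs

$$O\Big(\sqrt\kappa\,\Big(\frac1{\sqrt\sigma}+\frac{\chi}{\sigma}\Big)\log\frac1\varepsilon\Big)$$

sweeps. Here $\kappa$ is the condition number of the feature covariance, $\sigma$ is the least singular value of the whitened TD matrix, and $\chi^2$ is a chi-square measure of the mismatch between the policies. On-policy, the dependence on the horizon is therefore $1/\sqrt{1-\gamma}$, for arbitrary features and without reversibility. For $\chi\le1$ we prove a lower bound for randomized algorithms that matches in all parameters. A stochastic version, built from second-order temporal differences at dyadic lags, attains on-policy the accelerated finite-sum rate of least squares, up to logarithms.

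## 1 Introduction

Conventional TD learning with function approximation can diverge when the behavior policy differs from the target policy [3]. Gradient TD methods such as GTD2 [2] remove this danger, but they effectively square the condition number of the problem. Much later work has sought a method that is as safe as GTD2 and as fast as TD [1, 4].

Zhu and Murray [1] proposed Gradient-DD, which adds to GTD2 a penalty on changes in the value estimate. They prove convergence for independent transitions and report large speedups on long chains sampled along trajectories. The difference between these two sampling models matters. As Section 2.2 shows, their extra term acts systematically on a trajectory because the next state of one transition is the current state of the following one. This raises the question of how much speed the order of the transitions can provide.

We answer it for stored data, the setting of experience replay and batch policy evaluation.

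1. We give a gradient method that converges on every nonsingular off-policy problem. On-policy it needs order $(1-\gamma)^{-1/2}$ sweeps, compared with $(1-\gamma)^{-1}$ for TD and $(1-\gamma)^{-2}$ for GTD2 (Theorem 1).
2. Its rate is optimal jointly in the feature conditioning, the horizon and the policy mismatch (Theorem 2). In particular, off-policy data are no harder than on-policy data in the worst case exactly when $\chi^2=O(\sigma)$.
3. A stochastic version improves the on-policy finite-sum complexity from $n+1/\lambda_A$ [8] to $n+\sqrt{n/\lambda_A}$, up to logarithms, and also converges off-policy (Theorem 3). Here $n$ is the number of transitions and $\lambda_A$ is the least eigenvalue of the symmetrized mean TD matrix.
4. On-policy, the square-root rate extends to every convex class of value functions (Theorem 4).

TD($\lambda$) also shortens the effective horizon, but it changes the fixed point. All methods here keep the TD(0) fixed point.

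### 1.1 Related Work

Goyal and Grand-Clément [5] accelerate policy evaluation to $(1-\gamma)^{-1/2}$ for reversible chains and show that their class of methods admits no such acceleration in general. Li, Lan and Pananjady [6] prove an $\Omega((1-\gamma)^{-1}\log(1/\varepsilon))$ lower bound in the weighted $\ell_2$ norm for methods that stay in the span of temporal differences, even with transposes. They match it for well-conditioned features. For general linear systems, products with the matrix and its transpose cannot achieve the square root of the condition number [9]. Our method avoids these bounds because it uses more than the one-step TD matrix. For stored data, the closest results are the saddle-point methods of Du et al. [7] and TD-SVRG [8].

Several of our tools are known. The pathwise Bellman operator appears in [10], the Dirichlet form of TD in [11], and the link between $\lambda$-returns and proximal steps in [12]. Lemma 1 adapts a duality argument for the Helmholtz equation [13]. Scaled augmented matrices are classical in least squares [14]. Identity (5) underlies Marchaud's inequality in approximation theory and is related to repeated squaring in Laplacian solvers [15].

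Our iterations are the heavy ball method [16] and the coordinate method of [17], the latter inside a proximal loop as in [18]. The lower bound follows the reduction to polynomial approximation in [9, 19]. Theorem 4 applies a known type of splitting estimate [20]. The main new step is a reformulation of the nonsymmetric, possibly indefinite TD equation that has the optimal condition number.

## 2 Off-policy temporal difference learning from trajectories

### 2.1 Problem definition and background

The data are $n$ transitions, grouped into episodes and stored in order. Transition $t$ has a feature vector $x_t\in\mathbb R^p$, a reward $r_t$ and an importance ratio $\rho_t$. We make no probabilistic assumption.

Let $X\in\mathbb R^{n\times p}$ have rows $x_t^\top$. For a discount $\gamma\in[0,1]$, define $T$ on $\mathbb R^n$ by $(Tv)_t=\gamma v_{t+1}$, with $(Tv)_t=0$ if transition $t$ ends an episode. Then $\|T\|\le\gamma$. Put

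$$L=I-T,\qquad E=\operatorname{diag}(\rho_t-1),$$

$$A=X^\top(I+E)LX,\qquad b=X^\top(I+E)r,\qquad C=X^\top X. \tag{1}$$

Thus $A=\sum_t\rho_tx_t(x_t-\gamma x_{t+1})^\top$, where terminal states have zero features. A truncated episode is covered by appending its final state as a row with $\rho_t=0$. That row then counts toward $\chi$ below.

The goal is the TD fixed point $w^*=A^{-1}b$, which is the LSTD(0) estimate. We measure error in the value norm $\|w\|_C=(w^\top Cw)^{1/2}$. The algorithms are given constants such that, for all $w$:

- **(A1)** $\lambda I\preceq C\preceq\kappa\lambda I$, with $\lambda>0$.
- **(A2)** $\|Aw\|_{C^{-1}}\ge\sigma\|w\|_C$, with $\sigma\in(0,1]$.
- **(A3)** $\|EXw\|\le\chi\|w\|_C$.

Such constants exist whenever $A$ is nonsingular. One can always take $\chi=\max_t|\rho_t-1|$. The population counterpart of the best $\chi^2$ is at most the largest chi-square divergence between the two policies at a state. On-policy, meaning $E=0$, one can take $\chi=0$, and also $\sigma=1-\gamma$ if $\gamma<1$. We write

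$$\theta=\sqrt{\sigma+\chi^2},\qquad N=\frac{\sqrt\kappa\,\theta}{\sigma}\asymp\sqrt\kappa\Big(\frac1{\sqrt\sigma}+\frac\chi\sigma\Big).$$

A *sweep* consists of one product with $X$ and one with $X^\top$. It evaluates one value function on the data and forms one weighted sum of features, in $O(np)$ operations. One batch TD update is one sweep.

### 2.2 Gradient temporal difference learning

GTD2 minimizes the projected Bellman error $\|Aw-b\|^2_{C^{-1}}$ using auxiliary weights $\eta$. With penalty parameter $c$, the Gradient-DD update is

$$w_{t+1}=w_t+\alpha(x_t-\gamma x_{t+1})x_t^\top\eta_t-c\alpha\,x_tx_t^\top(w_t-w_{t-1}).$$

Consider tabular features on a trajectory with $x_t\ne x_{t-1}$. The last term then equals $c\alpha^2\gamma(x_{t-1}^\top\eta_{t-1})x_t$. It undoes the fraction $c\alpha$ of the change that the previous update made to the value of the current state. With independent transitions, it vanishes unless the previous update happened to touch that state.

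Methods that only combine products with $A$ and $A^\top$ cannot use this adjacency. Take one on-policy episode through $p$ distinct tabular states, rewarded only at the end, with $\gamma<1$. After $k$ such products starting from $b$, every available vector is supported on the last $k+1$ states. As $p\to\infty$, the relative error is at least $\gamma^{k+1}$.

## 3 Gradient temporal difference learning along trajectories

We factor the TD matrix as $A=F^\top WG$, with $F,G\in\mathbb R^{m\times p}$ and $W$ easy to invert. Given a constant $M$ attached to the factorization, set

$$a=M\theta\sqrt\lambda,\qquad K=\begin{bmatrix}0&F^\top\\G&-aW^{-1}\end{bmatrix}. \tag{2}$$

With auxiliary variables $y\in\mathbb R^m$ and $z=(w,y)$, the new objective is

$$\tfrac12\|Kz-(b/a,0)\|^2=\tfrac12\|F^\top y-b/a\|^2+\tfrac12\|Gw-aW^{-1}y\|^2. \tag{3}$$

Its unique zero is $z^*=(w^*,WGw^*/a)$. We use two factorizations. In each, $F$ and $G$ stack blocks $F_j$ and $G_j$, and $W$ is block diagonal with blocks $W_j$.

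**The return factorization** has $M^2=11$ and two blocks:

$$(F_0,W_0,G_0)=(X,\ L+\theta I,\ X),\qquad (F_1,W_1,G_1)=\big(\theta^{-1}(L^\top E-\theta I)X,\ \theta I,\ X\big). \tag{4}$$

Solving $(L+\theta I)u=y$ is the backward recursion $u_t=(y_t+\gamma u_{t+1})/(1+\theta)$ within each episode. This is a proximal step in value space, as in the objective of [1], but carried out exactly along the trajectory. The transposed system is solved by a scalar eligibility trace. Both cost $O(n)$.

**The difference-difference factorization** uses $L_j=I-T^{2^j}$. Let $J$ be the least nonnegative integer with $2^{-J}\le\theta$. Since $L_j=\frac12L_j^2+\frac12L_{j+1}$,

$$L=\sum_{j<J}2^{-j-1}L_j^2+2^{-J}L_J. \tag{5}$$

A temporal difference is thus a sum of second-order temporal differences at dyadic lags, plus a small remainder. We take $M^2=4J+16$ and

$$\begin{aligned}(F_j,W_j,G_j)&=(L_j^\top X,\ 2^{-j-1}I,\ L_jX)\qquad(0\le j<J),\\ (F_J,W_J,G_J)&=\big(\theta^{-1}(2^{-J}L_J^\top+L^\top E)X,\ \theta I,\ X\big).\end{aligned} \tag{6}$$

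Now $W$ is diagonal, and each row of $F$ or $G$ combines at most three stored feature vectors.

For either factorization, define

$$\mu=\frac{\sigma\sqrt\lambda}{19M\theta},\qquad \nu=3M\sqrt{\kappa\lambda}. \tag{7}$$

**Batch updates.** Use (4), with $\alpha=4/(\nu+\mu)^2$ and $\beta=(\nu-\mu)^2/(\nu+\mu)^2$. Starting from $z_{-1}=z_0=0$, gradient descent with momentum on (3) reads

$$\begin{aligned}\eta_k&=F^\top y_k-b/a,\qquad e_k=Gw_k-aW^{-1}y_k,\\ w_{k+1}&=w_k-\alpha G^\top e_k+\beta(w_k-w_{k-1}),\\ y_{k+1}&=y_k-\alpha(F\eta_k-aW^{-\top}e_k)+\beta(y_k-y_{k-1}).\end{aligned} \tag{8}$$

An iteration takes two sweeps and $O(n+p)$ further operations. It stores $O(n+p)$ numbers besides the data.

**Stochastic updates.** Use (6), so that $m=(J+1)n$. Let $f_i^\top$ and $g_i^\top$ be the rows of $F$ and $G$. The variables are $\xi=(w,\eta)\in\mathbb R^{2p}$ and $\zeta_i=(y_i,y_i')\in\mathbb R^2$, all initially zero. Define $c=(0,b/a)\in\mathbb R^{2p}$ and

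$$B_i\xi=(-f_i^\top\eta,\ g_i^\top w),\qquad \Omega_i=\frac a{W_{ii}}\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \Gamma=\sum_i\|B_i\|,$$

$$q_i=\frac1{2m}+\frac{\|B_i\|}{2\Gamma},\qquad \tau=\frac1{4\Gamma},\qquad \tau_i=\frac\tau{q_i}.$$

A *stage* records the current point as $(\xi^\circ,\zeta^\circ)$ and performs $\lceil 12m+8\Gamma/\mu\rceil$ steps. Each step draws $i$ with probability $q_i$ and computes

$$\begin{aligned}\bar\xi&=\xi-\tau\big[B^\top\zeta+c+\mu(\bar\xi-\xi^\circ)\big],\\ \bar\zeta_i&=\zeta_i-\tau_i\big[\Omega_i\bar\zeta_i-B_i\bar\xi+\mu(\bar\zeta_i-\zeta_i^\circ)\big],\\ \xi&\leftarrow\bar\xi-\tau_iB_i^\top(\bar\zeta_i-\zeta_i),\qquad \zeta_i\leftarrow\bar\zeta_i.\end{aligned} \tag{9}$$

The two implicit equations require a scalar division and a $2\times2$ solve. The vector $B^\top\zeta=\sum_iB_i^\top\zeta_i$ is kept as a running sum. After $O(mp)$ preprocessing, each step costs $O(p)$.

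## 4 Convergence Analysis

**Theorem 1.** *Under (A1)–(A3), the updates (8) satisfy*

$$\|w_k-w^*\|_C\le\sqrt{10\kappa/\sigma}\,(2k+1)\exp\Big(-\frac k{314N}\Big)\|w^*\|_C .$$

*Proof sketch.* Along a trajectory, the quadratic form of $L$ controls both $\|Lv\|^2$ and $\|L^\top v\|^2$. Off-policy, $A$ controls this form up to a term of size $\chi^2$. A duality argument then bounds $A^{-1}$ in an energy norm. The factorizations are chosen so that this bound places the singular values of $K$ in $[\mu,\nu]$, where $\nu/\mu=57M^2N$. Sections A.1 and A.2 give the full proof.

The next theorem shows that this rate is optimal. The algorithm is told $b$, the rewards, the ratios, the episode boundaries and all constants. It may use unlimited computation and memory, but it accesses $X$ only through sweeps.

**Theorem 2.** *Let $\kappa\ge2$, $0<\sigma\le1/64$, $0\le\chi\le1$ and $\gamma=1-\sigma$. For every $k$ and every randomized algorithm using $k$ sweeps, there is a data set satisfying (A1)–(A3) on which, with probability at least $0.9$, the output obeys*

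$$\|\hat w-w^*\|_C\ge\frac1{2\sqrt\kappa}\exp\Big(-\frac{264(k+1)}N\Big)\|w^*\|_C .$$

*Proof sketch.* We construct episodes for which $A=Y^2+\omega I$, with $Y$ a hidden symmetric matrix. When $\chi^2\ge16\sigma$, ratios $1\pm\chi$ make $\omega$ negative and of order $\chi^2/\kappa$, so the spectrum of $A$ has a narrow gap around zero. Polynomials approximate the inverse slowly on such a set. A random rotation of $Y$ prevents any algorithm from doing better than a polynomial. Section A.3 gives the full proof.

In the range of Theorem 2, the number of sweeps needed for relative error $\varepsilon\le\sigma/\kappa$ is therefore

$$\Theta\Big(\sqrt\kappa\Big(\frac1{\sqrt\sigma}+\frac\chi\sigma\Big)\log\frac1\varepsilon\Big).$$

The dimension of the hard instance grows with $k$. This is necessary, since $p$ sweeps reveal $X$.

Access to individual rows gives a further gain. Let $\bar\kappa=\operatorname{tr}(C)/\lambda\le p\kappa$, and note that $J\le1+\frac12\log_2(1/\sigma)$.

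**Theorem 3.** *Under (A1)–(A3), after $s$ stages of (9),*

$$\mathbb E\|w-w^*\|_C^2\le\frac{10\kappa}\sigma\Big(\frac34\Big)^s\|w^*\|_C^2 .$$

*The number of steps in a stage, each of cost $O(p)$, is*

$$O\Big((J+1)\,n+(J+1)^{3/2}\sqrt{n\bar\kappa}\,\Big(\frac1{\sqrt\sigma}+\frac\chi\sigma\Big)\Big).$$

*Proof sketch.* The equation $Kz=(b/a,0)$ and its adjoint form a skew-symmetric system with singular values at least $\mu$. An exact proximal step with penalty $\mu$ halves the squared error. An energy estimate shows that one stage approximates that step to constant relative accuracy. Section A.4 gives the full proof.

Finally, consider on-policy data and a nonlinear class of value functions. Let $\mathcal V\subset\mathbb R^n$ be the set of their values on the data, assumed nonempty, closed and convex. The projection $\Pi$ onto $\mathcal V$ is a least-squares regression. For $\gamma<1$, fitted value iteration $v\mapsto\Pi(r+Tv)$ contracts by the factor $\gamma$ toward a unique fixed point $v^*$.

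**Theorem 4.** *Let $\vartheta=\sqrt{1-\gamma^2}$. From any $z_0\in\mathbb R^n$, iterate*

$$v_k=\Pi z_k,\qquad u_k=(L+\vartheta I)^{-1}\big(r+\vartheta(2v_k-z_k)\big),\qquad z_{k+1}=z_k+2(u_k-v_k).$$

*Then $\|v_k-v^*\|\le e^{-k\vartheta}\|z_0-z_\infty\|$, where $z_\infty=v^*+(r-Lv^*)/\vartheta$.*

Each iteration uses one regression and one backward recursion. The proof is in Section A.5.

## 5 Comparison with existing rates

The table gives worst-case sweep counts for $\kappa=O(1)$ and $\chi\le1$, omitting logarithms.

| Method | Scope | Sweeps |
|---|---|---|
| Batch GTD2 [7] | off-policy | $\sigma^{-2}$ |
| Conjugate gradient on the normal equations | off-policy | $\sigma^{-1}$ |
| Fast TD [6] | on-policy | $(1-\gamma)^{-1}$ |
| Accelerated value iteration [5] | reversible chains | $(1-\gamma)^{-1/2}$ |
| **Theorems 1 and 2** | on-policy, any chain | $(1-\gamma)^{-1/2}$ |
| **Theorems 1 and 2** | off-policy | $\sigma^{-1/2}+\chi\sigma^{-1}$ |

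For stochastic methods, take on-policy data with $\|x_t\|\le1$, and let $\lambda_A$ be the least eigenvalue of $(A+A^\top)/(2n)$. TD-SVRG uses $O((n+1/\lambda_A)\log(1/\varepsilon))$ steps on balanced data [8]. With the choice of constants at the end of Section A.4, the updates (9) use

$$\tilde O\big((n+\sqrt{n/\lambda_A})\log(1/\varepsilon)\big)$$

steps. Up to logarithms this is never larger, and it is smaller by the factor $(n\lambda_A)^{-1/2}$ when $n\lambda_A<1$. It has the form of the accelerated rate for least squares [21], although $A$ is not symmetric.

## 6 Conclusion and discussion

On stored trajectories, a gradient TD method can converge on every nonsingular off-policy problem and still improve quadratically on the worst-case horizon dependence of TD. The additional cost of off-policy data is of order $\sqrt\kappa\,\chi/\sigma$ sweeps per digit of accuracy, and no sweep-based algorithm avoids it.

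The results have three limitations. They concern the computation of the LSTD estimate from stored data, so they do not change its statistical error or give a single-pass guarantee. The step sizes use bounds on $\lambda,\kappa,\sigma,\chi$. The lower bound concerns sweeps, and we do not claim that Theorem 3 is optimal among methods that access single rows. We report no experiments. Nonconvex function classes and control remain open.

## A Appendix

### A.1 Three lemmas on conditioning

For $w\in\mathbb R^p$, write $v=Xw$ and $d=(2v^\top Lv)^{1/2}$. Since $\|T\|\le1$,

$$\|Lv\|^2=\|v\|^2-2v^\top Tv+\|Tv\|^2\le d^2,\qquad\text{and likewise}\quad\|L^\top v\|^2\le d^2. \tag{A.1}$$

Define the energy norm and its dual by

$$|w|^2=d^2+\theta^2\|w\|_C^2,\qquad |h|_*=\sup_{|w|\le1}h^\top w .$$

Put $R=\theta^2/\sigma$. Since $\sigma\le\min(1,\theta^2)$, we have $R\ge\max(1,\theta^2)\ge\theta$.

**Lemma 1.** *For all $h$, $\ |A^{-1}h|\le9R\,|h|_*$.*

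*Proof.* By (A3) and (A.1),

$$w^\top Aw=v^\top Lv+(Ev)^\top Lv\ge\tfrac12d^2-\chi\|w\|_C\,d\ge\tfrac14d^2-\chi^2\|w\|_C^2 .$$

Hence, for every $w$,

$$|w|^2\le4\,w^\top Aw+5\theta^2\|w\|_C^2. \tag{A.2}$$

Let $\|g\|_{C^{-1}}=1$ and $u=A^{-\top}g$. The matrix $C^{-1/2}AC^{-1/2}$ has the same singular values as its transpose, so (A2) gives $\|u\|_C\le1/\sigma$. Also $u^\top Au=g^\top u\le1/\sigma$. By (A.2),

$$|u|^2\le4/\sigma+5\theta^2/\sigma^2\le9\theta^2/\sigma^2 .$$

Now let $w=A^{-1}h$. Then $g^\top w=u^\top h\le(3\theta/\sigma)|h|_*$. Taking the supremum over $g$ gives $\|w\|_C\le(3\theta/\sigma)|h|_*$. A second use of (A.2) yields

$$|w|^2\le4|w|\,|h|_*+45R^2|h|_*^2 .$$

Therefore $|w|\le(2+\sqrt{4+45R^2})\,|h|_*\le9R\,|h|_*$. ∎

**Lemma 2.** *Both factorizations satisfy $A=F^\top WG$ and, for all $w$:*

- *(a) $\|Fw\|,\ \|Gw\|\le M\|w\|_C$;*
- *(b) $\|W^\top Fw\|,\ \|WGw\|\le M|w|$;*
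- *(c) $\|W\|\le2+\theta$ and $\|W^{-1}\|\le2/\theta$.*

*Proof.* We use $\|L\|,\|L_j\|\le2$, $\ \chi\le\theta$ and $\|v\|\le\|w\|_C$.

For (4),

$$F^\top WG=X^\top(L+\theta I)X+X^\top(EL-\theta I)X=A.$$

We have $\|F_1w\|\le3\|w\|_C$, which gives (a). By (A.1), the contribution of block $0$ to either squared norm in (b) is at most $(d+\theta\|v\|)^2\le2|w|^2$. That of block $1$ is at most $9\theta^2\|w\|_C^2\le9|w|^2$. This proves (b). Part (c) follows from $\|L\|\le2$ and $u^\top(L+\theta I)u\ge\theta\|u\|^2$.

For (6), identity (5) gives $F^\top WG=A$. For $j<J$ we have $\|F_jw\|,\|G_jw\|\le2\|v\|$. Also $\|F_Jw\|\le4\|w\|_C$, because $2^{-J}\le\theta$. This proves (a).

Since $L_j=(I+T+\dots+T^{2^j-1})L$ and these factors commute, (A.1) gives

$$\|L_jv\|,\ \|L_j^\top v\|\le2^jd.$$

Both squared norms in (b) are thus at most $Jd^2/4+16\theta^2\|w\|_C^2\le M^2|w|^2$. Finally, $\|W\|\le\max(\frac12,\theta)$, and $2^J<2/\theta$ when $J\ge1$. This proves (c). ∎

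**Lemma 3.** *The singular values of $K$ lie in $[\mu,\nu]$, and $\|z^*\|^2\le10\|w^*\|_C^2/(\sigma\lambda)$.*

*Proof.* By Lemma 2,

$$\|K\|\le\max(\|F\|,\|G\|)+a\|W^{-1}\|\le M\sqrt{\kappa\lambda}+2M\sqrt\lambda\le\nu .$$

The choice of $a$ gives $a\|w\|\le M|w|$. Together with Lemma 2(b), this implies, for all $w,h,g$,

$$\|(w,\,WGw/a)\|\le\sqrt2M|w|/a,\qquad|ah|_*\le M\|h\|,\qquad|F^\top Wg|_*\le M\|g\|. \tag{A.3}$$

Suppose $K(w,y)=(h,g)$. Eliminating $y$ gives

$$y=W(Gw-g)/a,\qquad Aw=ah+F^\top Wg .$$

In particular, $K$ is invertible. If $\|(h,g)\|=1$, then Lemma 1 and (A.3) give $|w|\le9\sqrt2RM$. Consequently

$$\|(w,y)\|\le\frac{\sqrt2M|w|+\|W\|}a\le\frac{18RM^2+3R}a\le\frac{19RM^2}a=\frac1\mu .$$

For the last claim, $d^2\le4\|v\|^2$ and (A.3) give

$$\|z^*\|^2\le\frac{2(4+\theta^2)}{\theta^2\lambda}\|w^*\|_C^2\le\frac{10}{\sigma\lambda}\|w^*\|_C^2 .\qquad∎$$

### A.2 Proof of Theorem 1

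Let $\epsilon_k$ be the component of $z_k-z^*$ along an eigenvector of $K^\top K$ with eigenvalue $s^2\in[\mu^2,\nu^2]$. By (8),

$$\epsilon_{k+1}=2\sqrt\beta\,x\,\epsilon_k-\beta\epsilon_{k-1},\qquad x=\frac{1+\beta-\alpha s^2}{2\sqrt\beta}.$$

Since $\alpha\mu^2=(1-\sqrt\beta)^2$ and $\alpha\nu^2=(1+\sqrt\beta)^2$, we have $x\in[-1,1]$. With $\epsilon_{-1}=\epsilon_0$, the solution is

$$\epsilon_k=\beta^{k/2}\big[U_k(x)-\sqrt\beta\,U_{k-1}(x)\big]\epsilon_0,$$

where $U_k$ is the Chebyshev polynomial of the second kind. As $|U_k|\le k+1$ on $[-1,1]$ and $\sqrt\beta\le e^{-2\mu/\nu}$,

$$\|z_k-z^*\|\le(2k+1)e^{-2k\mu/\nu}\|z^*\| .$$

Here $\nu/\mu=57M^2N=627N$. The theorem follows from $\|w_k-w^*\|_C\le\sqrt{\kappa\lambda}\,\|z_k-z^*\|$ and Lemma 3. ∎

### A.3 Proof of Theorem 2

We use three classical facts.

- **Chebyshev's inequality** [22, §5.1]. If $P$ has degree at most $l$ and $\omega>0$, then $|P(-\omega)|\le\cosh(2l\operatorname{arsinh}\sqrt\omega)\max_{[0,1]}|P|\le e^{2l\sqrt\omega}\max_{[0,1]}|P|$.
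- **The trigonometric Remez inequality** [22, §5.1]. Suppose a trigonometric polynomial of degree at most $l$ is bounded by $1$ in absolute value outside a subset of $[-\pi,\pi)$ of measure at most $g\le\pi/2$. Then it is bounded by $e^{4lg}$ everywhere.
- **Duality for uniform approximation** [23]. Suppose a continuous function on a compact set has uniform distance $\delta>0$ from a finite-dimensional space of continuous functions. Then some finitely supported signed measure of total variation $1$ annihilates the space and integrates the function to $\delta$.

**Step 1: the data.** Put $\lambda=1/(\kappa-1)\le\min(1,2/\kappa)$. For each coordinate $i\le p$, include an episode with features $c_1e_i,\dots,c_\ell e_i$ and ratios $\rho_1,\dots,\rho_\ell\in[1-\chi,1+\chi]$, scaled so that $\sum_tc_t^2=\lambda$. We will have $\rho_1c_1\neq0$, so the first rewards of these episodes can realize any prescribed $b$.

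Also include $p$ one-step episodes with ratio $1$ and reward $0$. Their features are the rows of a symmetric matrix $Y$ with $\|Y\|\le1$. With $c_{\ell+1}=0$,

$$C=\lambda I+Y^2,\qquad A=\omega I+Y^2,\qquad\omega=\sum_{t=1}^\ell\rho_tc_t(c_t-\gamma c_{t+1}).$$

Conditions (A1) and (A3) hold. We now choose $c_t$, $\rho_t$ and a compact set $\mathcal S\subset[0,1]$ such that

$$|s+\omega|\ge\sigma(s+\lambda)\quad\text{for }s\in\mathcal S, \tag{A.4}$$

$$|P(-\omega)|\le e^{264\,l/N}\max_{\mathcal S}|P|\quad\text{whenever }\deg P\le l. \tag{A.5}$$

By (A.4), condition (A2) holds whenever the spectrum of $Y^2$ lies in $\mathcal S$.

*Case $\chi^2<16\sigma$.* Take $c_t$ constant, $\rho_t=1$, $\ell=\lceil1/\sigma\rceil$ and $\mathcal S=[0,1]$. Then $\omega/\lambda=\sigma+\gamma/\ell\in[\sigma,2\sigma]$, which gives (A.4). Moreover $2\sqrt\omega\le4\sqrt{\sigma/\kappa}\le17/N$, so Chebyshev's inequality gives (A.5).

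*Case $\chi^2\ge16\sigma$.* Before scaling, let $(c_t,\rho_t)$ alternate between $(1,1+\chi)$ and $(1+\chi,1-\chi)$. One period contributes $1+(1+\chi)^2$ to $\sum_t c_t^2$. Except for the last period, its contribution to $\omega$ is

$$(1+\chi)\big(1-\gamma(1+\chi)\big)+(1-\chi)(1+\chi)(1+\chi-\gamma)=-(1+\chi)(\chi^2-2\sigma).$$

The ratio $(1+\chi)/(1+(1+\chi)^2)$ lies in $[2/5,1/2]$. For large even $\ell$, the number $s_0=-\omega$ therefore lies in $[\lambda\chi^2/4,\ \lambda\chi^2/2]$. Let

$$\mathcal S=\{s\in[0,1]:|s-s_0|\ge2\sigma\lambda\}.$$

For $s\in\mathcal S$ we have $s+\lambda\le\frac32\lambda+|s-s_0|\le|s-s_0|/\sigma$, which is (A.4).

Since $2\sigma\lambda\le s_0/2$ and $s_0\le1/2$, the excluded interval lies in $[s_0/2,3/4]$. Substitute $s=\sin^2(\varphi/2)$, which turns $P$ into a trigonometric polynomial of degree at most $l$. On the excluded interval,

$$|ds/d\varphi|=\sqrt{s(1-s)}\ge\sqrt{s_0/8}\ge\chi\sqrt{\lambda/32}.$$

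The interval has length $4\sigma\lambda$, so its two preimages have total length

$$g\le\frac{8\sigma\lambda}{\chi\sqrt{\lambda/32}}\le\frac{64\sigma}{\chi\sqrt\kappa}\le\sqrt2<\frac\pi2 .$$

Here we used $\sigma/\chi\le\sqrt\sigma/4\le1/32$ and $\kappa\ge2$. As $N\le\sqrt{17/16}\,\sqrt\kappa\chi/\sigma$, we get $4g\le264/N$. The Remez inequality gives (A.5).

**Step 2: the spectrum.** Put $\delta=e^{-264(k+1)/N}$ and $\mathcal Y=\{y\in\mathbb R:y^2\in\mathcal S\}$. For a polynomial $Q$ of degree at most $2k$, let

$$P_Q(y)=1-(y^2+\omega)Q(y).$$

The even part of $P_Q$ is a polynomial of degree at most $k+1$ in $s=y^2$, and it equals $1$ at $s=-\omega$. Hence $\max_{\mathcal Y}|P_Q|\ge\delta$ by (A.5).

By duality, there is a signed measure on distinct points $y_1,\dots,y_D\in\mathcal Y$ that integrates every $P_Q$ to at least $\delta$. Its absolute masses $\pi_j>0$ sum to $1$. By Cauchy–Schwarz,

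$$\sum_j\pi_jP_Q(y_j)^2\ge\delta^2\quad\text{whenever }\deg Q\le2k. \tag{A.6}$$

Let $p$ be a large multiple of $D$, and let the symmetric matrix $Y_0$ have each eigenvalue $y_j$ with multiplicity $p/D$. Choose a unit vector $w_0$ whose component in the $j$-th eigenspace has squared norm $\pi_j$, and set $b=(Y_0^2+\omega I)w_0$.

Let $Y=O^\top Y_0O$, where $O$ is Haar distributed on the orthogonal matrices fixing $b$. Write $\Pi_j$ for the eigenprojections of $Y$. Then

$$\|w^*\|=1,\qquad\|\Pi_jw^*\|^2=\pi_j,\qquad\Pi_jb=(y_j^2+\omega)\Pi_jw^*\ne0 .$$

**Step 3: reduction to polynomials.** Fix the random seed of the algorithm and reveal everything except $Y$. Its $k$ sweeps can be simulated by $2k$ adaptive products $Yu_1,\dots,Yu_{2k}$. Call its output $u_{2k+1}=\hat w$.

Let $S_1=\operatorname{span}\{b\}$. As a function of the earlier answers, choose a unit vector $h_i\perp S_i$ with $u_i\in S_i+\mathbb Rh_i$. Put $S_{i+1}=S_i+\operatorname{span}\{h_i,Yu_i\}$, so that $\dim S_i\le2i-1$.

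The space $\mathcal H=\operatorname{span}\{\Pi_jh_i:j\le D,\ i\le2k+1\}$ is invariant under $Y$ and contains every $h_i$. By induction, $S_i\subset\{Q(Y)b:\deg Q<i\}+\mathcal H$. Therefore

$$\hat w\in Q(Y)b+\mathcal H\quad\text{for some }Q\text{ with }\deg Q\le2k. \tag{A.7}$$

We claim that, given the first $i-1$ answers, the law of $Y$ is invariant under conjugation by the orthogonal maps fixing $S_i$ pointwise. This holds for $i=1$. Suppose it holds for $i$, and let $H$ be the subgroup that also fixes $h_i$. We may then write $Y=V^\top Y'V$, with $V$ Haar distributed on $H$ and independent of $Y'$. Since $Vu_i=u_i$, the next answer is $V^\top Y'u_i$. Given $Y'$ and this answer, $V$ is uniform on a coset of the subgroup of $H$ that fixes the answer. This proves the claim for $i+1$.

Let $s\in\{b,h_1,\dots,h_{i-1}\}\subset S_i$. By the claim, the laws of $h_i^\top\Pi_js$ and $h_i^\top\Pi_jh_i$ are unchanged if $h_i$ is replaced by a fresh uniform unit vector in $S_i^\perp$. The projection $\Pi_j$ has rank $p/D$, and $\dim S_i$ is bounded. As $p\to\infty$, these two quantities thus tend in probability to $0$ and $1/D$, uniformly over algorithms and seeds.

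Hence the Gram matrix of $\Pi_jw^*,\Pi_jh_1,\dots,\Pi_jh_{2k+1}$ tends in probability to $\operatorname{diag}(\pi_j,1/D,\dots,1/D)$. For large $p$, with probability at least $0.9$,

$$\operatorname{dist}\big(\Pi_jw^*,\ \Pi_j\mathcal H\big)\ge\tfrac12\sqrt{\pi_j}\quad\text{for all }j .$$

By (A.7), $\Pi_j(w^*-\hat w)\in P_Q(y_j)\Pi_jw^*+\Pi_j\mathcal H$. On the event above, (A.6) gives

$$\|\hat w-w^*\|^2\ge\tfrac14\sum_j\pi_jP_Q(y_j)^2\ge\delta^2/4 .$$

Passing to the $C$-norm loses at most a factor $\sqrt\kappa$ in relative error. Averaging over the seed shows that some fixed $Y$ gives this error with probability at least $0.9$. ∎

### A.4 Proof of Theorem 3

**The exact proximal step.** Write $Z=(\xi,\zeta)$ and $\Omega=\operatorname{diag}(\Omega_i)$, and define $SZ=(B^\top\zeta,\ -B\xi+\Omega\zeta)$. In the variables $z=(w,y)$ and $z'=(\eta,y')$, this is the map $(z,z')\mapsto(K^\top z',-Kz)$. Thus $S$ is skew-symmetric, and its singular values are at least $\mu$ by Lemma 3. The equation $SZ+(c,0)=0$ has the unique solution $Z^*$ given by $z=z^*$, $z'=0$.

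For a stage starting at $Z^\circ$, let $Z^\dagger$ solve

$$\mu(Z^\dagger-Z^\circ)+SZ^\dagger+(c,0)=0 .$$

Then $Z^\circ-Z^\dagger=S(Z^\dagger-Z^*)/\mu$. This vector is orthogonal to $Z^\dagger-Z^*$ and at least as long. Therefore

$$\|Z^\dagger-Z^*\|\le2^{-1/2}\|Z^\circ-Z^*\|,\qquad\|Z^\circ-Z^\dagger\|\le\|Z^\circ-Z^*\|. \tag{A.8}$$

**One stochastic step.** Condition on the current point, and define $\bar\zeta_i$ by (9) for every $i$. Let $(e,u)$, $(\bar e,\bar u)$ and $(e^+,u^+)$ be the differences from $Z^\dagger$ of the current point, of $(\bar\xi,\bar\zeta)$ and of the next point. Then

$$\bar e=e-\tau(B^\top u+\mu\bar e),\qquad\bar u_i=u_i-\tau_i(\Omega_i\bar u_i-B_i\bar e+\mu\bar u_i).$$

We use $\|\bar x\|^2=\|x\|^2-\|\bar x-x\|^2+2\langle\bar x,\bar x-x\rangle$, the skew-symmetry of $\Omega_i$, and the relations $q_i\tau_i=\tau$ and $\tau_i\|B_i\|\le\frac12$. They give

$$\begin{aligned}\|\bar e\|^2&=\|e\|^2-\|\bar e-e\|^2-2\tau\langle B\bar e,u\rangle-2\tau\mu\|\bar e\|^2,\\ \mathbb E\|u^+\|^2&=\|u\|^2-\sum_iq_i\|\bar u_i-u_i\|^2+2\tau\langle B\bar e,\bar u\rangle-2\tau\mu\|\bar u\|^2,\\ \mathbb E\|e^+\|^2&\le\|\bar e\|^2-2\tau\langle B\bar e,\bar u-u\rangle+\tfrac14\sum_iq_i\|\bar u_i-u_i\|^2 .\end{aligned}$$

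The inner products cancel when these are combined. Since $\frac34q_i\ge\frac1{3m}$ and $2\tau\mu=\mu/(2\Gamma)$,

$$\begin{aligned}\mathbb E\|(e^+,u^+)\|^2&\le\|(e,u)\|^2-\frac{\|(\bar e,\bar u)-(e,u)\|^2}{3m}-\frac{\|(\bar e,\bar u)\|^2}{2\Gamma/\mu}\\&\le\Big(1-\frac1{3m+2\Gamma/\mu}\Big)\|(e,u)\|^2 .\end{aligned}$$

The last line uses the triangle and Cauchy–Schwarz inequalities.

**One stage.** At the end of a stage, $\mathbb E\|Z-Z^\dagger\|^2\le e^{-4}\|Z^\circ-Z^\dagger\|^2$. By (A.8) and Minkowski's inequality,

$$\mathbb E\|Z-Z^*\|^2\le(2^{-1/2}+e^{-2})^2\|Z^\circ-Z^*\|^2\le\tfrac34\|Z^\circ-Z^*\|^2 .$$

Iterating and applying (A1) and the bound on $\|z^*\|$ in Lemma 3 gives the error estimate.

Finally, $\|B_i\|=\max(\|f_i\|,\|g_i\|)$, and Lemma 2(a) says that $F^\top F,\ G^\top G\preceq M^2C$. Hence

$$\Gamma\le\sqrt{m(\|F\|_{\rm F}^2+\|G\|_{\rm F}^2)}\le M\sqrt{2m\operatorname{tr}C},\qquad\frac\Gamma\mu\le27M^2\sqrt{m\bar\kappa}\,\frac\theta\sigma .$$

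Substituting $m=(J+1)n$ and $M^2=4J+16$ gives the stated stage length. ∎

**The bound in Section 5.** Apart from (A1)–(A3), Lemmas 1–3 use the definition of $C$ only through $X^\top X\preceq C$. On-policy we may therefore replace $C$ by $\|X\|^2I$ and take

$$\lambda=\|X\|^2,\qquad\kappa=1,\qquad\chi=0,\qquad\sigma=\frac{\sigma_{\min}(A)}{2\|X\|^2}\le1.$$

The error is then measured in the Euclidean norm. Because $E=0$, the proof of Lemma 2(a) still gives $F^\top F,\ G^\top G\preceq M^2X^\top X$. Thus

$$\Gamma/\mu=O\Big(M^2\sqrt{m\|X\|_{\rm F}^2/\sigma_{\min}(A)}\Big)=O\big(M^2\sqrt{m/\lambda_A}\big),$$

since $\|X\|_{\rm F}^2\le n$ and $\sigma_{\min}(A)\ge n\lambda_A$.

### A.5 Proof of Theorem 4

Since $v^*=\Pi(r+Tv^*)$, the vector $r-Lv^*$ lies in the normal cone of $\mathcal V$ at $v^*$. Hence $\Pi z_\infty=v^*$. Substitution shows that the corresponding $u$ is also $v^*$, so $z_\infty$ is a fixed point of the iteration. Subtracting,

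$$z_{k+1}-z_\infty=(\vartheta I-L)(\vartheta I+L)^{-1}\big[(2\Pi-I)z_k-(2\Pi-I)z_\infty\big].$$

For any $u$, the inequality $\|u-Lu\|\le\gamma\|u\|$ gives

$$2u^\top Lu\ge\vartheta^2\|u\|^2+\|Lu\|^2=:s.$$

Therefore $\|(\vartheta I-L)u\|^2\le(1-\vartheta)s$ and $\|(\vartheta I+L)u\|^2\ge(1+\vartheta)s$. It follows that

$$\|(\vartheta I-L)(\vartheta I+L)^{-1}\|\le\sqrt{\frac{1-\vartheta}{1+\vartheta}}\le e^{-\vartheta}.$$

Both $2\Pi-I$ and $\Pi$ are nonexpansive, because $\mathcal V$ is closed and convex. Hence

$$\|v_k-v^*\|\le\|z_k-z_\infty\|\le e^{-k\vartheta}\|z_0-z_\infty\|.\qquad∎$$
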